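# A Long Memory, Within Limits: Sharp Convergence Guarantees for Federated Learning via Global Model Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

`FedGMT` (Li et al., 2025) guides heterogeneous clients with an exponential moving average (EMA) of past global models. It is run with EMA coefficient $\alpha=0.95$. However, with $N$ of $M$ clients active in each of $T$ rounds, its convergence theorem requires $\alpha\le1/\sqrt{6NT}$ and bounded gradients. For the recursion analyzed in that theorem, we find the exact threshold $\alpha^\star(N,M)\ge1/2$. Below it, the method converges at rate $\mathcal O(1/T)$ without any gradient bound. Above it, the method can diverge for every penalty. When $2\le N\le M/4$, every $\alpha<1$ is admissible, and for even $M$ the best achievable factor in front of $1/T$ is

$$\Theta\Big(\frac1{1-\alpha}+\sqrt{\frac{M}{N(1-\alpha)}}+\frac{M^{2/3}}{N}\Big).$$

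We also prove convergence for every $\alpha<1$ with the actual Kullback–Leibler (KL) loss and finitely many stochastic local steps, for both `FedGMT` and `FedGMT-v2`.

## 1. Introduction

In federated learning (FL), a server trains a model by contacting a few clients in each round (McMahan et al., 2017). When their data differ, local training pulls the clients apart (Karimireddy et al., 2020). Dual variables can cancel this drift (Acar et al., 2021), and sharpness-aware methods also try to reach flat regions of the global loss (Qu et al., 2022; Sun et al., 2023). `FedGMT` (Li et al., 2025) combines the two ideas. Each client keeps a dual variable and penalizes disagreement with an EMA of the global trajectory.

Its guarantee, Theorem 3.5 of Li et al., has two limitations. ① The admissible EMA coefficient vanishes with the horizon. For $N=10$ and $T=500$ it is below $0.006$, so the trajectory is essentially switched off. ② The proof replaces the KL loss by a quadratic and assumes exact local minimization. It therefore covers neither the implemented local steps nor `FedGMT-v2`.

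We address both by treating the EMA and the stale dual variables as a feedback loop and computing its gain exactly. Our contributions are as follows:

- We find the exact threshold on $\alpha$ for the quadratic recursion. Below it, we prove convergence with no bound on gradients or heterogeneity.
- We improve the participation factor and prove a matching lower bound for this recursion, jointly in $\alpha$, $N$ and $M$. We also show that a penalty independent of $M/N$ requires a memory of order $M/N$ rounds.
- We prove convergence of both KL algorithms for every $\alpha<1$, and show that the condition linking $\alpha$ to the KL weight cannot be dropped.

## 2. A Closer Look at the Guarantee for FedGMT

This section fixes the setting, reviews the existing guarantee, and explains our approach. Appendix B discusses related work.

### 2.1. Preliminaries

**Federated Learning.** With $M\ge2$ clients, the objective is

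$$\mathcal L(w)=\frac1M\sum_{m=1}^M\mathcal L_m(w),\qquad w\in\mathbb R^d.\tag{1}$$

Each round draws a fresh uniform set $S^t$ of $N$ clients. We write

$$p=\frac NM,\qquad \chi=\frac{M-N}{N(M-1)}\le\frac1N,\qquad \mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w^t)\|^2 .$$

**FedGMT.** Fix $\alpha\in[0,1)$ and a penalty coefficient $\beta>0$. Start from $e^0=w^0$ and $u_m^0=0$. Each active client returns a model $w_m^t$, and

$$\begin{aligned}
u_m^{t+1}&=u_m^t-\mathbf 1_{m\in S^t}\,(w_m^t-w^t)/\beta, & u^{t+1}&=\tfrac1M\textstyle\sum_m u_m^{t+1},\\
w^{t+1}&=\tfrac1N\textstyle\sum_{m\in S^t}w_m^t-\beta u^{t+1}, & e^{t+1}&=\alpha e^t+(1-\alpha)w^{t+1}.
\end{aligned}\tag{2}$$

There are two forms of the local computation.

**KL form.** This is Algorithm 1 of Li et al., for which we take the learning rate $\beta/K$. From $w_{m,0}^t=w^t$, the client runs

$$w_{m,k+1}^t=w_{m,k}^t-\tfrac\beta K\,(g_{m,k}^t-u_m^t),\qquad w_m^t=w_{m,K}^t .\tag{3}$$

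Here $g_{m,k}^t$ is a minibatch gradient of $\mathcal L_m(\cdot)+\gamma\,\mathrm{KL}(f(e_m^t)\,\|\,f(\cdot))$, where $f$ is the network. In `FedGMT`, $e_m^t=e^t$. In `FedGMT-v2`, each client holds its own EMA, initialized at $w^0$, and updates it with $w^t$ only when active.

**Quadratic form.** This is the recursion that Li et al. analyze in their Eqs. (25)–(29). The client minimizes

$$\mathcal L_m(w)-\langle u_m^t,w\rangle+\frac1{2\beta}\|w-e^t\|^2 .\tag{4}$$

We allow exact minimization, as they do. We also allow $K$ SGD steps from $w^t$ with step sizes $\beta/(k+1)$, $0\le k<K$.

### 2.2. Rethinking the Existing Analysis

Li et al. assume a gradient bound $G$, $\alpha\le1/\sqrt{6NT}$ and $\beta=\mathcal O(p/L)$. They bound the average squared gradient at $\bar w^t=w^t+\beta u^t$ by

$$\frac1{\kappa T}\Big(\mathcal L(\bar w^1)-\mathcal L^*+\frac{20M\beta^2L^2}N\Phi^0+\frac{18\beta G}N\Big),\tag{5}$$

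where $\Phi^0$ measures initial disagreement and $\kappa\le\beta/2$. Thus $1/\kappa$ is at least of order $LM/N$.

*Table 1.* Non-convex guarantees. The quantities $\varrho$, $\Pi$ and $\Pi'$ are defined in Section 3.

| Analysis | Local computation | EMA coefficient | Gradient bound | Factor of $L\Delta_0/T$ |
|---|---|---|---|---|
| Acar et al. (2021) | quadratic, exact | $\alpha=0$ | no | $M/N$ |
| Li et al. (2025) | quadratic, exact | $\alpha\le(6NT)^{-1/2}$ | yes | at least $M/N$ |
| Theorem 3.4 | quadratic, exact or SGD | $\alpha<\alpha^\star$ (sharp) | no | $\varrho^2\Pi$ |
| Theorem 3.8 | KL, SGD, both variants | any $\alpha<1$ | no | $\Pi'/L$ |

**Motivation.** After an exact solve of (4),

$$\beta u_m^{t+1}=\beta\nabla\mathcal L_m(w_m^t)+(w^t-e^t).\tag{6}$$

Each dual variable therefore stores an old value of the lag $w^t-e^t$, which re-enters the model when the client returns. The strength of this feedback does not depend on $\beta$, so a small penalty coefficient cannot suppress it. However, the feedback is linear, and we can compute its effect exactly.

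## 3. Convergence Analysis

We first state the assumptions and then the results. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 3.1.** Each $\mathcal L_m$ has an $L$-Lipschitz gradient, and $\Delta_0=\mathcal L(w^0)-\inf\mathcal L$ is finite.

**Assumption 3.2.** Given the past, each stochastic gradient of $\mathcal L_m$ is unbiased with variance at most $\sigma^2$. Given the start of a round, the set $S^t$ and the samples of different clients are independent. For exact solves, $\sigma=0$.

**Assumption 3.3** (KL form only). For every input, $f$ outputs a probability vector whose entries are at least $\delta>0$ and have $L_f$-Lipschitz gradients in $w$.

Heterogeneity enters only through the initial quantity $\zeta^2=\frac1M\sum_m\|\nabla\mathcal L_m(w^0)\|^2$, which plays the role of $\Phi^0$. The proofs are in Appendices C–E.

### 3.1. Convergence up to an Explicit Threshold

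Let $\alpha^\star$ be the positive root of

$$Q(\alpha)=2-p+\chi p-\alpha p\big(p+\chi(2-p)\big)-2\alpha^2\big(p^2+\chi(1+p-p^2)\big).\tag{7}$$

This polynomial is concave and decreasing on $[0,\infty)$, and $1\le Q(0)\le2$.

**Theorem 3.4.** *Consider the quadratic form under Assumptions 3.1 and 3.2, with $0\le\alpha<\min\{1,\alpha^\star\}$. Put $\varrho=2/Q(\alpha)$, $s=(1-\alpha)\beta$ and $\theta=\varrho^2(\beta^2L^2+sL/N)$. If*

$$\theta\,(1+sL/p)^2\le c,\tag{8}$$

*then for every $T\ge1$,*

$$\mathcal G_T\le C\Big(\frac{\Delta_0}{sT}+\frac{\theta\zeta^2}{pT}+\frac{\theta\sigma^2}K+\frac{\beta^2L^2\sigma^2\log K}K\Big).\tag{9}$$

*In particular, let $\sigma=0$ and $sL=c'/(\varrho^2\Pi)$ for a small absolute constant $c'$. Then*

$$\mathcal G_T\le C\varrho^2\,\Pi\,\frac{L\Delta_0+\zeta^2}T,\qquad \Pi=\frac1{1-\alpha}+\sqrt{\frac M{N(1-\alpha)}}+\frac{M^{2/3}}N .\tag{10}$$

*The same bounds hold at $\bar w^t$.*

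**Remark 3.5.** Appendix C.4 verifies the following facts.

- If $2\le N\le M/4$, then $\alpha^\star>1$ and $\varrho\le8$ for all $\alpha<1$.
- If $N=1$, then $\alpha^\star=M/(M+1)$. If $N=M$, then $\alpha^\star=1/2$.
- Always $\alpha^\star\ge1/2$, and $\varrho\le11$ throughout the range of $\alpha$ allowed by Li et al.

On their range, (10) thus replaces $M/N$ by $\sqrt{M/N}+M^{2/3}/N$. Moreover, the parameters in (10) do not depend on $T$. Hence $\sum_t\mathbb E\|\nabla\mathcal L(w^t)\|^2<\infty$, and the gradient at the last iterate tends to zero almost surely.

### 3.2. Sharpness of the Threshold and the Rate

We say that a run *diverges* if $\limsup_t(\mathbb E\|\nabla\mathcal L(w^t)\|^2)^{1/t}>1$. In that case $\mathcal G_T$ is unbounded.

**Theorem 3.6.** *Consider the quadratic form with $\sigma=0$, and fix $L>0$.*

*(a) Let $\alpha^\star<\alpha<1$. For every $\beta>0$ and either local solver, the method diverges on a problem whose clients all hold the same strongly convex, $L$-smooth quadratic.*

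*In (b) and (c), let $M$ be even, let $\beta L<1$, and let the solves be exact.*

*(b) If $(1-\alpha)\beta^2L^2>2p$, the method diverges on a problem satisfying Assumption 3.1.*

*(c) Let $N\le M/2$. If $\mathcal G_T\le A(L\Delta_0+\zeta^2)/T$ for all $T$ and all problems satisfying Assumption 3.1, then $A\ge c\,\Pi$.*

The restriction $\beta L<1$ is what makes (4) well posed on the whole class. For even $M$ and $2\le N\le M/4$, part (c) matches (10) up to an absolute constant, for every $\alpha$.

**Remark 3.7** (A benefit of the trajectory). In that same regime, fix $\beta L=c_0$ for a small absolute constant $c_0$. Condition (8) holds whenever $1/(1-\alpha)\ge M/N$. By (b), the method can diverge whenever $1/(1-\alpha)<c_0^2M/(2N)$. At this penalty, a memory of order $M/N$ rounds is therefore both necessary and sufficient.

### 3.3. The KL Loss and the Communication-Efficient Variant

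Put $\Lambda=2\gamma L_f/\delta$ and $L_+=L+\Lambda$. Let $q=1-\alpha$ for `FedGMT` and $q=p(1-\alpha)$ for `FedGMT-v2`.

**Theorem 3.8.** *Consider the KL form under Assumptions 3.1–3.3, with any $\alpha\in[0,1)$, $\gamma\ge0$ and $K\ge1$. Define*

$$\Pi'=L_+\Big(\sqrt{\frac MN}+\frac{M^{2/3}}N\Big)+\frac{\alpha\Lambda}q,\qquad \theta'=\frac{\beta L}N+\beta^2\Big(L_+^2+\frac{\alpha^2\Lambda^2}{qN}\Big).$$

*If $\beta\le c/\Pi'$, then for every $T\ge1$,*

$$\mathcal G_T\le C\Big(\frac{\Delta_0}{\beta T}+\frac{\theta'\zeta^2}{pT}+\frac{\theta'\sigma^2}K\Big).\tag{11}$$

For $\sigma=0$ this is $\mathcal O(1/T)$. For $\sigma>0$ and large $T$, the choice $\beta=\sqrt{NK\Delta_0/(L\sigma^2T)}$ gives

$$\mathcal G_T\le C\sqrt{\frac{L\Delta_0\sigma^2}{NKT}}+\mathcal O(1/T).$$

The leading term does not depend on $\alpha$, $\gamma$ or $M$. It has the order of the lower bound of Arjevani et al. (2023) for $NKT$ stochastic gradients.

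The term $\alpha\Lambda/q$ in $\Pi'$ cannot be removed.

**Proposition 3.9.** *Let $N=M$, $K=1$ and $\sigma=0$. There is a network satisfying Assumption 3.3 with the following property. Whenever $900(1-\alpha)/\alpha\le\beta\Lambda\le1/16$ and $L>0$, there is a convex loss with bounded gradient, satisfying Assumption 3.1, on which the KL form has $\mathcal L(w^t)\to\infty$ and $\mathcal G_T\not\to0$.*

The loss in this example is chosen separately from the network, as Assumptions 3.1–3.3 permit.

## 4. Implications for the Experimental Setting

Table 2 evaluates (7) for the population size used by Li et al. We report no new training runs.

*Table 2.* The threshold for $M=100$.

| $N$ | 1 | 5, 10, 20 | 70 | 80 | 100 |
|---|---|---|---|---|---|
| $\alpha^\star$ | 0.990 | $>1$ | 0.924 | 0.749 | 0.5 |

For the quadratic form, $\alpha=0.95$ is below the threshold at all three participation levels they test. It is above the threshold at 70% participation. Their implementation also uses local momentum, which we do not analyze.

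## 5. Conclusion

The EMA coefficient of `FedGMT` need not vanish with the horizon. For the quadratic form, we found its exact threshold and, for even $M$ and $2\le N\le M/4$, the best rate up to constants. For the KL form, every $\alpha<1$ is admissible with a suitable penalty. The boundary case $\alpha=\alpha^\star$ and the optimality of all of $\Pi'$ remain open. Our lower bounds concern `FedGMT` and do not apply to arbitrary federated algorithms.

# Appendix

- **Appendix A:** Notation.
- **Appendix B:** Related work.
- **Appendix C:** Derivation of the feedback loop and of Equation (7).
- **Appendix D:** Proof of Theorems 3.4 and 3.8.
- **Appendix E:** Proof of Theorem 3.6 and Proposition 3.9.

## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $\mathbb E_t$ | expectation given the state at the start of round $t$ |
| $x,\ x^+$ | $x^t,\ x^{t+1}$, and likewise for other sequences |
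| $\operatorname{avg},\ \operatorname{avg}_S$ | average over all clients, and over $S^t$ |
| $\operatorname{Var}_m(z_m)$ | $\operatorname{avg}\Vert z_m-\operatorname{avg}z\Vert^2$ |
| $\Vert z\Vert_T^2$ | $\sum_{t<T}\mathbb E\Vert z^t\Vert^2$, averaged over $m$ and $0\le k<K$ when these indices occur |
| $\lesssim$ | inequality up to an absolute constant |

We define local computations for inactive clients as if they were active. All norms $\|\cdot\|_T$ below are finite, because each update grows at most linearly and the noise has finite variance.

For fixed vectors $z_m$, sampling without replacement gives

$$\mathbb E\|\operatorname{avg}_Sz-\operatorname{avg}z\|^2=\chi\operatorname{Var}_m(z_m).\tag{12}$$

## B. Related Work

The closest result is Theorem 3.5 of Li et al. (2025). Xiao et al. (2026) still quote it as the guarantee for `FedGMT`, and we know of no later improvement. Other related work falls into three groups.

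① *Primal–dual methods.* At $\alpha=0$, the quadratic form is `FedDyn` (Acar et al., 2021). Wang et al. (2022), Sun et al. (2023) and Sun and Tao (2026) analyze related methods without an EMA anchor. H. Li et al. (2026) study multi-step inertia in federated ADMM.

② *Averaged anchors.* The trajectory loss comes from Du et al. (2022), and Yao et al. (2021) distill from past global models. Zhang and Luo (2020) showed that an exponentially smoothed proximal center stabilizes non-convex ADMM. Their method has no client sampling, so the stale lags in (6) do not arise.

③ *Variance reduction.* The exponent $2/3$ and the use of stale evaluation points go back to the SAGA analysis of Reddi et al. (2016). Other algorithms attain participation factors smaller than $\Pi$ in some regimes (Cheng et al., 2024; Jiang et al., 2025). Theorem 3.6(c) shows that tuning $\beta$ cannot close this gap for the exact quadratic form.

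Virtual iterates (Mania et al., 2017), the feedback view of optimizers (Lessard et al., 2016) and the mean-square small-gain principle (Willems and Blankenship, 1971; Bamieh, 2012) are established tools. We prove the versions that we need.

## C. Derivation of the Feedback Loop and of Equation (7)

### C.1. A Common Form

Set $a=\alpha$ for the quadratic form and $a=0$ for the KL form. From now on, $s=(1-a)\beta$ and $\varrho=2/Q(a)$.

For the quadratic form, let $g_{m,k}$ be the stochastic gradient of $\mathcal L_m$ at $w_{m,k}$. In both forms, put $g_m=\frac1K\sum_{k<K}g_{m,k}$. Then

$$b_m:=w-w_m=y+\beta(g_m-u_m),\qquad y^0=0,\quad y^+=a(y+w^+-w),\tag{13}$$

and for $1\le k\le K$,

$$w_{m,k}-w=-\vartheta_k\Big(b_m+\frac\beta k\sum_{j<k}g_{m,j}-\beta g_m\Big).\tag{14}$$

For the KL form, $y\equiv0$ and $\vartheta_k=k/K$, and both identities follow by summing (3). For the quadratic form, $y=w-e$ and $\vartheta_k=1$, and they follow by summing

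$$(k+1)(w_{m,k+1}-e)=k(w_{m,k}-e)-\beta(g_{m,k}-u_m).$$

An exact solve satisfies (13) with $g_m=\nabla\mathcal L_m(w_m)$. In that case we set $K=1$, take $w_{m,0}:=w_m$ as the evaluation point, and do not use (14).

Let $U=\beta u$, $\bar g=\operatorname{avg}\mathbb E_tg_m$ and $\xi=\operatorname{avg}_Sb-\mathbb E_t\operatorname{avg}_Sb$. By (2),

$$U^+=U+p\operatorname{avg}_Sb,\qquad w^+=w-\operatorname{avg}_Sb-U^+,\qquad \operatorname{avg}_Sb=y+\beta\bar g-U+\xi .$$

Hence $y+w^+-w=-(\beta\bar g+\xi+U^+-U)$. The virtual iterate $x=w-y+(1-a)U$ therefore satisfies

$$x^0=w^0,\qquad x^+=x-s\bar g-(1-a)\xi .\tag{15}$$

### C.2. The Loop

Write $\beta u_m=Y_m+\beta v_m$. Both parts start at zero, and an active client sets $Y_m\leftarrow y$ and $v_m\leftarrow g_m$. Define

$$\bar Y=\operatorname{avg}Y,\quad D=y-\bar Y,\quad V=\operatorname{Var}_m(Y_m),\quad \psi=\bar Y-\operatorname{avg}_SY,\quad n_m=\beta(g_m-v_m).$$

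Then $b_m=D+(\bar Y-Y_m)+n_m$. Also $\xi=\psi+\xi'$, where $\xi'=\operatorname{avg}_Sn-\mathbb E_t\operatorname{avg}_Sn$. With $\phi=\beta\bar g+\xi'+p\operatorname{avg}_Sn$, we obtain

$$\bar Y^+=\bar Y+p(D+\psi),\qquad y^+=-a\big(pD+(1+p)\psi+\phi\big).\tag{16}$$

Furthermore, $\mathbb E_t\psi=0$ and

$$\mathbb E_t\|\psi\|^2=\chi V,\qquad \mathbb E_tV^+=(1-p-p^2\chi)V+p(1-p)\|D\|^2 .\tag{17}$$

The first identity is (12). The second is the difference of

$$\mathbb E_t\operatorname{avg}\|Y_m^+\|^2=(1-p)(V+\|\bar Y\|^2)+p\|y\|^2\quad\text{and}\quad \mathbb E_t\|\bar Y^+\|^2=\|\bar Y+pD\|^2+p^2\chi V.$$

Note that $1-p-p^2\chi=(1-p)\big(1-\frac N{M(M-1)}\big)\ge0$.

### C.3. Its Gain

Let $z$ denote the forward shift, and put $\tau=a(1+p)$. Eliminating $\bar Y$ from (16) gives

$$D=-H(z)\psi-\frac{a(z-1)}{P(z)}\phi,\qquad H(z)=\frac{(\tau+p)z-\tau}{P(z)},\tag{18}$$

where $P(z)=z^2-(1-p-ap)z-ap$. Since $P(0)\le0<P(1)=p$, the roots of $P$ satisfy $r_2\le0\le r_1<1$. Moreover, $r_2>-1$ exactly when $P(-1)=2-p-2ap$ is positive.

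In that case, the Yule–Walker equations give the autocorrelations of the impulse response of $1/P$ at lags $0$ and $1$:

$$\gamma_0=\frac{1-ap}{(1+ap)\,p\,P(-1)},\qquad \gamma_0-\gamma_1=\frac{p\,\gamma_0}{1-ap}.$$

The impulse response $(H_j)$ of $H$ thus satisfies

$$\sum_jH_j^2=p^2\gamma_0+2\tau(\tau+p)(\gamma_0-\gamma_1)=\frac{p(1-ap)+2\tau(\tau+p)}{(1+ap)P(-1)} .$$

Define the loop gain $\Gamma=\frac{\chi(1-p)}{1+p\chi}\sum_jH_j^2$. Expanding shows that, for every $a$,

$$Q(a)=(1+p\chi)(1+ap)P(-1)-\chi(1-p)\big[p(1-ap)+2\tau(\tau+p)\big].\tag{19}$$

In particular, $Q(a)>0$ implies $P(-1)>0$. Whenever $P(-1)>0$,

$$1-\Gamma=\frac{Q(a)}{(1+p\chi)(1+ap)P(-1)} .\tag{20}$$

### C.4. Special Cases

For $N=1$, $Q(\alpha)=2(1+\alpha)(1-\alpha-\alpha p)$. For $N=M$, $Q(\alpha)=(1+\alpha)(1-2\alpha)$.

If $N\ge2$ and $p\le1/4$, then $\chi\le1/2$ and

$$Q(1)=(2-3p)(1+p)-\chi(2+3p-3p^2)\ge1-\tfrac52p-\tfrac32p^2>\tfrac14 .$$

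Finally, $Q(1/2)=(1-p)\big(2+p-\chi(1+2p)/2\big)\ge0$. Concavity gives $Q(\alpha)\ge1-2\alpha$ on $[0,1/2]$, so $\varrho\le11$ for $\alpha\le1/\sqrt6$.

## D. Proof of Theorems 3.4 and 3.8

### D.1. Preliminary

We prove the two theorems together.

- For the quadratic form, set $\Lambda=0$, $L_+=L$, $\omega=0$ and $\ell_K=1+\log K$.
- For the KL form, set $\theta=\theta'$, $\omega=\alpha\beta\Lambda/q\le c$ and $\ell_K=1$. Here $s=\beta$ and $\varrho\le2$.

In the KL case, $\theta\le\beta L_+/N+\beta^2L_+^2$ and $\beta L_+\le c\min\{\sqrt p,(Np^2)^{1/3}\}$. So in both cases $\theta(1+sL/p)^2\lesssim c$. We take $c$ small enough that $\beta L_+\le1/6$.

Decompose

$$g_{m,k}=\nabla\mathcal L_m(x)+\varepsilon_{m,k}+\nu_{m,k},$$

where $\nu_{m,k}$ is the noise in the stochastic gradient of $\mathcal L_m$. The quantities to be controlled are

$$X=\|\bar g\|_T,\qquad B=X+\|g_m-v_m\|_T,\qquad W=\|\varepsilon\|_T.$$

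We also put

$$Z=\sigma\sqrt{T/K}+\zeta/\sqrt p,\qquad R=\beta L_+\sigma\sqrt{T\ell_K/K}.$$

**Lemma D.1.** *We have $\|\xi\|_T\lesssim\varrho\beta B/\sqrt N$ and $\|b\|_T+\|U\|_T+\|w-x\|_T\lesssim\varrho\beta B$.*

*Proof.* By (12) and independence across clients,

$$\mathbb E_t\|\xi'\|^2=\chi\operatorname{Var}_m(\mathbb E_tn_m)+\tfrac1N\operatorname{avg}\mathbb E_t\|n_m-\mathbb E_tn_m\|^2\le\tfrac1N\operatorname{avg}\mathbb E_t\|n_m\|^2 .$$

Hence $\|\xi'\|_T\le\beta B/\sqrt N$ and $\|\phi\|_T\le2\beta B$. Summing (17) with $V^0=0$ gives

$$\sum_{t<T}\mathbb EV^t\le\frac{1-p}{1+p\chi}\|D\|_T^2 .\tag{21}$$

The $\psi^t$ are martingale differences, so $\|H\psi\|_T^2\le\sum_jH_j^2\,\|\psi\|_T^2\le\Gamma\|D\|_T^2$.

On the unit circle, $|z-r_1|\ge\frac{1+r_1}2|z-1|$ and $|z-r_2|\ge1+r_2$. Thus $|z-1|/|P(z)|\le2/P(-1)$ there. Applying Parseval's identity and causality to (18), we get

$$\|D\|_T\le\sqrt\Gamma\,\|D\|_T+\frac2{P(-1)}\|\phi\|_T .$$

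By (20), $1-\sqrt\Gamma\ge(1-\Gamma)/2\ge Q(a)/(8P(-1))$. Therefore $\|D\|_T\le16\varrho\beta B$.

Now (17) and (21) give $\|\psi\|_T\le\|D\|_T/\sqrt N$, which proves the bound on $\xi$. The formula $b_m=D+(\bar Y-Y_m)+n_m$ and (21) bound $b$, and (16) gives $\|y\|_T\lesssim\varrho\beta B$.

Finally, $U^+=(1-p)U+p(y+\beta\bar g+\xi)$ with $U^0=0$. So $\|U\|_T\le\|y\|_T+\beta X+\|\xi\|_T$, and $w-x=y-(1-a)U$ obeys the same bound as $y$ and $U$. ∎

**Lemma D.2.** *Let $\tilde x_m^0=x^0$ and $\tilde x_m^+=\tilde x_m+\lambda_m(x-\tilde x_m)$, where $\lambda_m^t\in[0,1]$ and $\mathbb E_t\lambda_m^t=\bar\lambda>0$. Then*

$$\|x-\tilde x\|_T\lesssim\frac{sX}{\bar\lambda}+\frac{\varrho sB}{\sqrt{\bar\lambda N}} .$$

*Proof.* Put $d_m=x-\tilde x_m$ and $h=x^+-x$, so that $d_m^+=(1-\lambda_m)d_m+h$. Using $\mathbb E_t\lambda_m^2\le\bar\lambda$,

$$\mathbb E_t\|d_m^+\|^2\le(1-\bar\lambda)\|d_m\|^2+\mathbb E_t\|h\|^2+2\|d_m\|\Big(s\|\bar g\|+\sqrt{\bar\lambda\,\mathbb E_t\|h\|^2}\Big).$$

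Sum over $t$, average over $m$ and apply Cauchy–Schwarz:

$$\bar\lambda\|d\|_T^2\le\|h\|_T^2+2\|d\|_T\big(sX+\sqrt{\bar\lambda}\,\|h\|_T\big).$$

Thus $\|d\|_T\le2sX/\bar\lambda+3\|h\|_T/\sqrt{\bar\lambda}$. By (15) and Lemma D.1, $\|h\|_T\lesssim sX+\varrho sB/\sqrt N$. ∎

**Lemma D.3.** *Under Assumption 3.3, every minibatch gradient of $\gamma\,\mathrm{KL}(f(e)\|f(w))$ in $w$ has norm at most $\Lambda\|w-e\|$.*

*Proof.* Fix an input. Each entry $f_i$ is nonnegative and $L_f$-smooth, so $\|\nabla f_i\|^2\le2L_ff_i$. Summing over $i$ shows that the Jacobian of $f$ has norm at most $\sqrt{2L_f}$. Since $\sum_i\nabla f_i=0$,

$$\nabla_w\mathrm{KL}(f(e)\|f(w))=\sum_i\frac{f_i(w)-f_i(e)}{f_i(w)}\nabla f_i(w).$$

Its norm is at most $\sqrt{2L_f}\,\|f(w)-f(e)\|/\delta\le2L_f\|w-e\|/\delta$. ∎

**Lemma D.4.** *We have $W\lesssim\omega X+\sqrt\theta\,B+R$.*

*Proof.* Smoothness and Lemma D.3 give

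$$W\le L_+\|w_{m,k}-x\|_T+\Lambda\|x-e_m\|_T.$$

In (14), the terms $\nabla\mathcal L_m(x)$ cancel. By Hardy's inequality, the partial averages of $\varepsilon_{m,j}$ have norm at most $2W$, and the full average has norm at most $W$. An average of $k$ noise terms has second moment at most $\sigma^2/k$, and $\sum_{1\le k<K}\vartheta_k^2/k\le\ell_K$. Consequently,

$$\|w_{m,k}-x\|_T\le\|w-x\|_T+\|b\|_T+3\beta W+2\beta\sigma\sqrt{T\ell_K/K}.$$

For exact solves, this inequality follows directly from $w_m=w-b_m$. Since $3\beta L_+\le1/2$, Lemma D.1 yields

$$W\lesssim\varrho\beta L_+B+R+\Lambda\|x-e_m\|_T .\tag{22}$$

This settles the quadratic form, where $\Lambda=0$.

For the KL form, let $\hat e_m$ be the EMA held before the round, so that $e_m=\alpha\hat e_m+(1-\alpha)w$. Then $\hat e_m^0=w^0$ and $\hat e_m^+=\hat e_m+\lambda_m(w-\hat e_m)$. Here $\lambda_m=1-\alpha$ for `FedGMT` and $\lambda_m=(1-\alpha)\mathbf 1_{m\in S}$ for `FedGMT-v2`. In both cases $\mathbb E_t\lambda_m=q$.

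Let $\tilde x_m$ track $x$ with the same weights. By convexity,

$$\mathbb E_t\|\hat e_m^+-\tilde x_m^+\|^2\le(1-q)\|\hat e_m-\tilde x_m\|^2+q\|w-x\|^2,$$

so $\|\hat e-\tilde x\|_T\le\|w-x\|_T$. Lemmas D.1 and D.2 now give

$$\|x-e_m\|_T\le\alpha\|x-\tilde x\|_T+\|w-x\|_T\lesssim\frac{\alpha\beta X}q+\frac{\alpha\beta B}{\sqrt{qN}}+\beta B .$$

Substituting this into (22) finishes the proof. ∎

### D.2. Completing the Proof

**Bounding $B$.** Let $\tilde x_m$ track $x$ with weights $\mathbf 1_{m\in S}$, and put $E_m=v_m-\nabla\mathcal L_m(\tilde x_m)$. Initially $\operatorname{avg}\|E_m\|^2=\zeta^2$. In each round, $E_m$ is replaced by $g_m-\nabla\mathcal L_m(x)$ with probability $p$, independently of that value. Summing the resulting recursion gives

$$\|E\|_T^2\le\zeta^2/p+\|g_m-\nabla\mathcal L_m(x)\|_T^2.$$

Also $\|g_m-\nabla\mathcal L_m(x)\|_T\le W+\sigma\sqrt{T/K}$. Hence $B\le X+2W+2Z+L\|x-\tilde x\|_T$, and Lemmas D.2 and D.4 imply

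$$B\lesssim\Big(1+\frac{sL}p\Big)X+Z+R+\Big(\sqrt\theta+\frac{\varrho sL}{\sqrt{pN}}\Big)B .$$

The square of the last coefficient is $\lesssim\theta(1+sL/p)\lesssim c$. For small $c$, we can absorb that term and obtain

$$\theta B^2\lesssim cX^2+\theta Z^2+R^2 .\tag{23}$$

**Descent.** Apply smoothness to (15), and use

$$2\langle\nabla\mathcal L(x),\bar g\rangle=\|\nabla\mathcal L(x)\|^2+\|\bar g\|^2-\|\bar g-\nabla\mathcal L(x)\|^2.$$

Since $\|\bar g-\nabla\mathcal L(x)\|_T\le W$, summing over $t$ gives

$$\|\nabla\mathcal L(x)\|_T^2+(1-sL)X^2\le\frac{2\Delta_0}s+W^2+\frac{sL}{\beta^2}\|\xi\|_T^2 .$$

By Lemmas D.1 and D.4, the last two terms are $\lesssim\omega^2X^2+\theta B^2+R^2$. Inserting (23) and taking $c$ small, we conclude that

$$\|\nabla\mathcal L(x)\|_T^2+X^2+\theta B^2\lesssim\Delta_0/s+\theta Z^2+R^2 .$$

Lemma D.1 gives $L^2(\|w-x\|_T^2+\|U\|_T^2)\lesssim\theta B^2$. So the same bound holds for the gradients at $w$ and at $\bar w=w+U$. Dividing by $T$ proves (9) and (11).

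**Choice of $s$.** Put $k=c'/\varrho^2$. The choice $sL=k/\Pi$ ensures

$$\beta L\le k,\qquad \beta sL^2\le k^2p,\qquad (sL)^3\le k^3Np^2 .$$

Expanding the left side of (8) shows that it is at most $8c'$. In addition, $\theta/p\lesssim1/(1-\alpha)+M^{1/3}/N\le\Pi$. This proves (10). ∎

## E. Proof of Theorem 3.6 and Proposition 3.9

All examples start at $w^0=0$.

### E.1. Proof of Theorem 3.6(a)

Take $\mathcal L_m(w)=w/\beta+\lambda w^2/2$ on $\mathbb R$. We first treat $\lambda=0$ and then perturb.

**Growth at $\lambda=0$.** By (2) and (13), the shifted variables $y+\alpha$ and $\beta u_m-1+\alpha$ obey (16) and (17) with $\phi=0$, in the roles of $y$ and $Y_m$. For these variables, $D=1+y-U$, $D^0=1$ and $V^0=0$.

The mean $\mathbb ED^t$ solves the recurrence with characteristic polynomial $P$, and $\mathbb ED^1=r_1+r_2-\alpha$. Its coefficient on $r_2^t$ is therefore $(r_2-\alpha)/(r_2-r_1)\ne0$. If $r_2<-1$, the mean grows exponentially.

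Otherwise $P(-1)\ge0$. Since $Q(\alpha)<0$, (19) gives $\chi(1-p)>0$. If $P(-1)>0$, then $\Gamma>1$ by (20). If $P(-1)=0$, then $H$ has a pole at $-1$ and $\Gamma=\infty$.

For $0<r<1$, let $\mathcal A(r)=\sum_tr^t\,\mathbb E|D^t|^2$. Orthogonality of the $\psi^t$, together with (17), gives

$$\mathcal A(r)\ge1+\Gamma(r)\mathcal A(r),\qquad \Gamma(r)=\frac{\chi\,r\,p(1-p)}{1-r(1-p-p^2\chi)}\sum_jH_j^2r^j .$$

As $r\uparrow1$, we have $\Gamma(r)\to\Gamma>1$. Hence $\mathcal A(r)=\infty$ for some $r<1$. In all cases, $\limsup_t(\mathbb E|D^t|^2)^{1/t}>1$.

**Perturbation.** Keep $D=1+y-U$. One round is a random affine map of $(w,e,u_1,\dots,u_M)$, with coefficients continuous in $\lambda$. After appending a constant coordinate, the second moments evolve by a linear map $\mathcal T_\lambda$ that is continuous in $\lambda$. Thus

$$\Psi_\lambda(z)=\sum_t\mathbb E|D^t|^2z^{-t-1}$$

is a fixed linear functional of $(z-\mathcal T_\lambda)^{-1}$, and in particular is rational.

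We have shown that $\Psi_0$ has a pole $z_0$ with $|z_0|>1$. Choose a small circle around $z_0$ that lies outside the unit disc and avoids the spectrum of $\mathcal T_0$. For some $j\ge0$, the integral of $(z-z_0)^j\Psi_0(z)$ over this circle is nonzero. By continuity, it remains nonzero for small $\lambda\in(0,L]$. So $\Psi_\lambda$ also has a pole outside the unit disc.

Finally,

$$e^+=\alpha e+(1-\alpha)w^+,\qquad (1+p)U^+=U-p(w^+-w).$$

Thus $D-1$ is a convolution of $w$ with an absolutely summable kernel. It follows that $\mathbb E|w^t|^2$ grows exponentially along a subsequence, and so does $\mathbb E|\mathcal L'(w^t)|^2$. ∎

### E.2. Quadratic Problems

Let $\beta\mathcal L_m(w)=\frac12w^\top\ell_mw-c_m^\top w$, where $\ell_m$ is symmetric and $\|\ell_m\|\le\beta L<1$. Put $U_m=\beta u_m$ and $\xi_m=(\mathbf 1_{m\in S}/p-1)b_m$. The $\xi_m$ are martingale differences. With exact solves,

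$$\begin{aligned}
(I+\ell_m)b_m&=\ell_mw+y-c_m-U_m,\\
U_m^+&=U_m+p(b_m+\xi_m),\\
w^+&=w-(1+p)\operatorname{avg}(b_m+\xi_m)-U .
\end{aligned}$$

Together with the recursion for $y$, this is a linear time-invariant system with inputs $c_m$ and $\xi_m$. Write $\hat w(z)=\sum_tw^tz^{-t}$, and define

$$\nu=\frac p{z-1},\qquad \kappa=\frac{\alpha(z-1)}{z-\alpha},\qquad J_m=\big((1+\nu)I+\ell_m\big)^{-1},$$

$$F(z)=(z-1)I+(1+p+\nu)\operatorname{avg}J_m(\ell_m+\kappa I).$$

Since $\hat y=\kappa\hat w$ and $\hat U_m=\nu(\hat b_m+\hat\xi_m)$, we get

$$\hat b_m+\hat\xi_m=J_m\Big[(\ell_m+\kappa I)\hat w-\frac{zc_m}{z-1}+(I+\ell_m)\hat\xi_m\Big],\tag{24}$$

$$F(z)\hat w=(1+p+\nu)\operatorname{avg}J_m\Big[\frac{zc_m}{z-1}-(I+\ell_m)\hat\xi_m\Big].\tag{25}$$

Setting $\hat\xi_m=0$ gives the transforms of the expectations.

Suppose a real sequence $(o_t)$ has a rational transform that is finite at a real $z>1$. Then

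$$\sum_to_t^2\ge(1-z^{-2})\,\hat o(z)^2 .\tag{26}$$

Indeed, either the left side is infinite, or the series converges on $|z|>1$ and Cauchy–Schwarz applies.

### E.3. Proof of Theorem 3.6(b)

Work in dimension one. Give half of the clients $(\ell_m,c_m)=(\beta L,1)$ and the other half $(-\beta L+\epsilon,-1)$. Then $\mathcal L(w)=\epsilon w^2/(4\beta)$.

At $\epsilon=0$ and $z=1+p$, we have $\nu=1$ and $\kappa\le\alpha p/(1-\alpha)$. The hypothesis gives $\beta^2L^2-2\kappa>2p$, so

$$F(1+p)=p-\frac{(2+p)(\beta^2L^2-2\kappa)}{4-\beta^2L^2}<0 .$$

This inequality persists for small $\epsilon>0$. The function $F$ is continuous on $(1,\infty)$ and tends to $+\infty$, so it vanishes at some $z_0>1$.

With $\hat\xi_m=0$, the right side of (25) is nonzero at $z_0$, because the two groups have different $J_m$. The transform of $\mathbb Ew^t$ therefore has a pole at $z_0$, and the run diverges. ∎

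### E.4. Proof of Theorem 3.6(c)

By (b), we may assume $(1-\alpha)\beta^2L^2\le2p$. Hence

$$sL\le\min\big\{1-\alpha,\sqrt{2p(1-\alpha)}\big\}.\tag{27}$$

Let $h=\beta L/4$, and give the two halves of the clients

$$\ell_\pm=\begin{pmatrix}\epsilon&\pm h\\ \pm h&h\end{pmatrix},\qquad c_\pm=\begin{pmatrix}1\\0\end{pmatrix}.$$

We let $\epsilon\downarrow0$ with all other parameters fixed. For small $\epsilon$, $\|\ell_\pm\|\le\beta L/2$. Also $\Delta_0=1/(2\beta\epsilon)$ and $\zeta^2=\beta^{-2}=o(L\Delta_0)$. By symmetry, $F$ is diagonal, $\mathbb Ew_2^t=0$, and $\mathbb Eb_-^t$ is the reflection of $\mathbb Eb_+^t$ in the first axis.

**The slow coordinate.** Evaluate the transforms of the expectations at $z=1+(1-\alpha)\epsilon$. There $\nu=p/((1-\alpha)\epsilon)$ and $\kappa=\alpha\epsilon+O(\epsilon^2)$. Expanding $J_\pm$ in powers of $1/(1+\nu)$ gives

$$F_{11}=k\epsilon+O(\epsilon^2),\qquad k=2-(1-\alpha)h^2/p\in[15/8,2].$$

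Equations (25) and (24) then yield

$$(z-1)\hat w_1=\frac{1+o(1)}{k\epsilon},\qquad \hat b_+=\Big(O(1),\ \frac{(1+o(1))\,h}{pk\epsilon}\Big).\tag{28}$$

The transform of $\beta\,\mathbb E\partial_1\mathcal L(w^t)=\epsilon\,\mathbb Ew_1^t-1$ is thus $(1/k-1+o(1))/(z-1)$. By (26),

$$\sum_t\mathbb E|\partial_1\mathcal L(w^t)|^2\gtrsim\frac1{\beta^2(1-\alpha)\epsilon}=\frac{2\Delta_0}s .$$

So $A\gtrsim1/(sL)$. Together with (27), this gives the first two terms of $\Pi$.

**The noisy coordinate.** Fix $z_1\in[1+sL/2,\,1+sL]$ such that $F_{22}(z_1)\ne0$ at $\epsilon=0$. By (25), the response of $w_2$ to a single impulse $(\xi_m)$ has transform $-\operatorname{avg}\langle\rho_m,\xi_m\rangle$ at $z_1$, where

$$\rho_\pm=\frac{1+p+\nu}{F_{22}}(I+\ell_\pm)J_\pm\binom01=(\pm\rho',\rho'').$$

These vectors stay bounded as $\epsilon\to0$. At $z_1$ we have

$$(1+p+\nu)(I+\ell_\pm)J_\pm\succeq\tfrac12I,\qquad \|(1+p+\nu)J_\pm\|\le4,\qquad \kappa\le\beta L.$$

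Therefore $|F_{22}|\le7\beta L$ and $|\rho''|\ge1/(14\beta L)$.

By (12) and Jensen's inequality,

$$\mathbb E\big(\operatorname{avg}\langle\rho_m,\xi_m^j\rangle\big)^2=\chi\,\mathbb E\operatorname{Var}_m\big(\langle\rho_m,b_m^j\rangle\big)\ge\chi\,\langle\rho_+,\mathbb Eb_+^j\rangle^2 .$$

The responses to impulses from different rounds are orthogonal. Apply (26) at $z_1$ to each response, and then at $z$ using (28):

$$\sum_t\mathbb E|w_2^t|^2\gtrsim sL\chi\sum_j\langle\rho_+,\mathbb Eb_+^j\rangle^2\gtrsim sL\chi\,\frac{1-\alpha}{p^2\epsilon}=\frac{2\chi s^2L\Delta_0}{p^2}.$$

Now $\partial_2\mathcal L=Lw_2/4$, and $\chi\ge1/(2N)$ because $N\le M/2$. Hence $A\gtrsim s^2L^2/(Np^2)$. Multiplying by $A^2\gtrsim(sL)^{-2}$ gives $A\gtrsim(Np^2)^{-1/3}=M^{2/3}/N$, the third term of $\Pi$. ∎

### E.5. Proof of Proposition 3.9

**The network.** All clients are identical. There are two inputs $x\in\{0,\pi/2\}$ and two classes, with $f_1(w;x)=\frac12+\frac1{20}\cos(w-x)$. Then $L_f=1/20$, $\delta=9/20$ and $\Lambda=2\gamma/9$. With $\mu=\beta\gamma/200$, the hypothesis implies

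$$20(1-\alpha)/\alpha\le\mu\le1/700 .$$

For one input,

$$\partial_w\mathrm{KL}=-\frac{\sin(w-x)\,[\cos(w-x)-\cos(e-x)]}{100-\cos^2(w-x)} .$$

If the denominator is replaced by $100$, the average over the two inputs is $\sin(w-e)/200$. The replacement changes each term by at most $2/9900$. So the gradient $r^t$ of the trajectory loss satisfies

$$|\beta r^t-\mu\sin y^t|\le\mu/20,\qquad y^t=w^t-e^t .$$

Put $F_t=-\beta\mathcal L'(w^t)$ and $d_t=w^{t+1}-w^t$, with $F_{-1}=r^{-1}=0$. By (2) and (3),

$$d_t=2F_t-F_{t-1}-\beta(2r^t-r^{t-1}),\qquad y^{t+1}=\alpha(y^t+d_t).$$

We will have $|F_t|\le10\mu$, and hence $|d_t|\le34\mu$. Note also that $(1-\alpha)y/\alpha\le\mu/4$ for $y\le3\pi/2$.

**Building up the lag.** First run the method with $-\beta\mathcal L'\equiv10\mu$. Then $d_t\ge6\mu$, so $y^t$ increases by at least $5\alpha\mu$ per round until it first exceeds $3\pi/2$, at some time $t_0$.

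Now keep $-\beta\mathcal L'=10\mu$ on $(-\infty,w^{t_0}]$. To the right of $w^{t_0}$, let it decrease with slope $-\min\{\beta L,1/700\}$ until it reaches $-\mu/20$, and keep it constant afterwards. This loss is convex, $L$-smooth and bounded below, and its gradient is bounded. The run is unchanged up to time $t_0$.

**The lag persists.** We show by induction that $y^t\ge4\pi/3$ for all $t\ge t_0$.

If $y^t>3\pi/2$, then $y^{t+1}\ge\alpha(3\pi/2-34\mu)\ge4\pi/3$.

If $y^t\in[4\pi/3,3\pi/2]$, then $|y^t-y^{t-1}|\le35\mu\le1/20$ and $|F_t-F_{t-1}|\le\mu/20$. Therefore

$$d_t\ge-\frac\mu{10}+\mu\Big(\frac{\sqrt3}2-\frac1{20}-\frac3{20}\Big)\ge\frac\mu2,$$

which gives $y^{t+1}\ge y^t$.

It follows that $e^{t+1}-e^t=(1-\alpha)y^{t+1}/\alpha$ is bounded below by a positive constant for $t\ge t_0$. Hence $w^t\to\infty$ and $\mathcal L(w^t)\to\infty$, and $\mathcal L'(w^t)=\mu/(20\beta)$ for all large $t$. ∎
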